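# One-Layer Transformers Learn One-Nearest Neighbor Beyond Uniform Data: Large Initialization Succeeds, Small Initialization Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can be trained to run learning algorithms on their prompts. For the one-nearest neighbor (1-NN) rule, this has been proved when the inputs are uniform on a sphere and the initialization shares that symmetry. We show that on general data the outcome depends on the scale of the initialization. For every smooth positive input density and every unknown invertible bilinear similarity, gradient descent from a sufficiently large random initialization trains a softmax attention layer to the 1-NN rule. From zero or small initialization this is false: we construct a smooth positive density on which, for all long contexts, training with the squared or logistic loss stays at chance level forever. Finally, we determine exactly when the initialization is irrelevant. This happens if and only if the loss is affine or the context has two examples.

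## 1 Introduction

A trained transformer (Vaswani et al., 2017) can solve a new prediction problem from examples placed in its prompt. Since Garg et al. (2022), this ability, called in-context learning, has been studied by asking which algorithms the model can be trained to execute. The first optimization guarantees concerned linear regression (Zhang et al., 2024; Huang et al., 2024).

Li et al. (2024) obtained a guarantee for a nonparametric algorithm. They showed that gradient descent on the squared loss trains one softmax attention layer to copy the label of the nearest neighbor. Wu and Cao (2026) extended this to $K$ neighbors with chain of thought. Both papers take the inputs to be uniform on a sphere and start the feature weights at zero. Symmetry then keeps those weights proportional to the identity. The model ranks the examples correctly after one step, and only has to sharpen its attention afterwards. These results leave open whether training can find the right similarity when symmetry does not supply it. Li et al. also leave random initialization open.

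We address both questions. Our contributions are the following.

- **Large initialization succeeds.** For every smooth positive input density, every context length and every loss in a broad convex class, gradient descent from a large multiple of almost any matrix learns the 1-NN rule of an unknown similarity. The loss decays as $\Theta(k^{-1/3})$ (Theorem 1).
- **Small initialization can fail.** There is a smooth positive density on which gradient descent, started at or near zero, stays at chance level for all sufficiently long contexts. The examples and the query are i.i.d., the metric is Euclidean, and the targets are noiseless. The failure also occurs in the exact model and initialization of Li et al. (Theorem 2).
- **A characterization of the losses.** Training succeeds on every such distribution from every initialization if and only if the loss is affine or the context has length two. In those cases it takes polynomial time (Theorem 3).

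In short, the uniform-data assumption of earlier work cannot simply be dropped, but it can be exchanged for a large initialization. Saturated attention is usually viewed as an obstacle to training. Here it is what keeps training out of the traps.

## 2 Preliminaries

### 2.1 In-Context Learning Framework: Nearest Neighbor with an Unknown Similarity

A prompt consists of examples $(x_j,y_j)_{j\in[N]}$ and a query $q$, with $x_j,q\in\mathbb S^{d-1}$. Throughout, $N\ge2$ and $d\ge4$. Let $A$ be an unknown $d\times d$ matrix with singular values in $[1/\kappa,1]$.

**Definition 1 (One-nearest neighbor predictor).** The target is $y_{i^*}$, where
$$i^*=\arg\min_j\|x_j-Aq\|=\arg\max_j x_j^\top Aq .$$

The choice $A=I$ gives the Euclidean rule.

**Assumption 1 (Training distribution).** Each prompt has a latent task $\mathcal T$, and the following hold.

1. Given $(\mathcal T,q)$, the inputs $x_1,\dots,x_N$ are i.i.d.
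2. The law of $q$ and each conditional law of $x_1$, projected onto any two-dimensional subspace, have density at most $\Lambda$, where $\Lambda\ge1$.
3. The labels are i.i.d. uniform signs, independent of everything else.

Random labels are the basic example in Li et al. (2024). No symmetry is required of the inputs, and their law may depend on the task and on the query.

**Assumption 2 (Regularity).** These laws have densities with respect to the uniform measure that are Lipschitz, bounded, and bounded away from zero, uniformly in $(\mathcal T,q)$.

A planar projection of the uniform measure has density $\frac{d-2}{2\pi}(1-\|z\|^2)^{(d-4)/2}$ on the unit disk. So Assumption 2 implies item 2 of Assumption 1.

### 2.2 One-Layer Softmax Attention Transformers

The model has a merged key-query matrix $W\in\mathbb R^{d\times d}$ and a frozen value map:
$$s_j=x_j^\top Wq,\qquad p_j=\frac{e^{s_j}}{\sum_{i\le N}e^{s_i}},\qquad \hat y_W=\sum_{j\le N}p_jy_j .$$
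This is the model of Li et al. (2024) with the query token masked and only the feature block $W_{11}$ trained. We write $p_*=p_{i^*}$. The mean attention on the nearest neighbor is $B(W)=\mathbb E\,p_*$.

### 2.3 Training Dynamics

We train on
$$L(W)=\mathbb E\,\psi(m),\qquad m=y_{i^*}\hat y_W\in[-1,1].$$
The loss $\psi$ is always convex and $C^2$, with $\psi(1)=0$ and $\psi'(m)\le-c(1-m)$ for some $c>0$. This covers the squared loss $\frac12(\hat y_W-y_{i^*})^2=\frac12(1-m)^2$ and, up to additive constants, the logistic and exponential losses. The affine members of the class are the multiples of the absolute loss $|\hat y_W-y_{i^*}|=1-m$.

Gradient descent is
$$W^{k+1}=W^k-\eta\nabla L(W^k),\qquad 0<\eta\le\eta_0:=(\|\psi''\|_\infty+2\|\psi'\|_\infty)^{-1}.$$
We decompose $W=\tau A+\Delta$ with $\langle\Delta,A\rangle=0$. Unmarked matrix norms are Frobenius norms.

**Definition 2 (Learning).** Gradient descent *learns the rule with constant $P$* if, for all $k\ge1$,
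$$P^{-1}k^{-1/3}\le L(W^k)\le Pk^{-1/3},\qquad \|\Delta_k\|\le P,\qquad \tau_k\ge P^{-1}k^{1/3}-P .$$

## 3 Main Results

### 3.1 Convergence and Failure of Gradient Descent

**Theorem 1 (Large initialization succeeds).** *Let Assumptions 1 and 2 hold, and let $V\notin\{-tA:t\ge0\}$. There is $\sigma_0$ such that, for every $\sigma\ge\sigma_0$, gradient descent from $W^0=\sigma V$ learns the rule with some finite constant.*

The proof is in Appendix B. The next theorem shows that the condition on the scale cannot be removed.

**Theorem 2 (Small initialization can fail).** *Let $A=I$. Suppose that $\lambda:=\psi''(0)/|\psi'(0)|>0$ and $d\ge2\lambda+2$. There are a law $\mu$ on $\mathbb S^{d-1}$ with smooth positive density and constants $r_0,C,N_0>0$ with the following property. If $x_1,\dots,x_N,q$ are i.i.d. from $\mu$, $N\ge N_0$ and $\|W^0\|\le r_0$, then for every $k$,*
$$\|W^k\|\le C,\qquad B(W^k)\le\frac CN,\qquad \mathbb P\big(\operatorname{sign}\hat y_{W^k}=y_{i^*}\big)\le\frac12+\frac C{\sqrt N}.$$
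*For the squared loss and $\eta\le\eta_0/2$, the accuracy bound also holds in the full model of Li et al. (2024), from their initialization with any value of its masking parameter.*

The squared and exponential losses have $\lambda=1$, and the logistic loss has $\lambda=1/2$. For these losses the theorem applies in every dimension $d\ge4$. The law $\mu$ is a thin band around the equator together with a small fraction of outliers. The proof is in Appendix C.

**Corollary 1 (Random initialization).** *Let $W^0$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Under Assumptions 1 and 2, the probability that gradient descent learns the rule tends to $1$ as $\sigma\to\infty$. On the distributions of Theorem 2, it also tends to $0$ as $\sigma\to0$.*

The next result, proved in Appendix D, identifies what makes the initialization matter.

**Theorem 3 (When every initialization works).**

*(a) Suppose that $\psi$ is affine or $N=2$. Under Assumption 1 alone, gradient descent from every $W^0$ learns the rule with constant*
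$$P=\operatorname{poly}\big(N,d,\Lambda,\kappa,1/\eta,e^{\|W^0\|_{\rm op}}\big).$$

*(b) Suppose that $\psi$ is not affine and $N\ge3$. Let $A=I$ and $\epsilon>0$. There are a distribution satisfying Assumptions 1 and 2 and a nonempty open set of initializations from which $B(W^k)\le1/N+\epsilon$ for all $k$.*

### 3.2 Results under Distribution Shift

**Corollary 2 (Arbitrary test prompts).** *Suppose gradient descent learns the rule with constant $P$. Take any prompt on the sphere, of any length $N'$, with labels in $[-1,1]$. Suppose $(x_{i^*}-x_j)^\top Aq\ge\gamma>0$ whenever $y_j\ne y_{i^*}$. Then*
$$|\hat y_{W^k}-y_{i^*}|\le2N'\exp\big(4P-\gamma k^{1/3}/P\big).$$

Consider the law $\mu$ of Theorem 2, the squared loss and zero initialization. Training on long prompts never solves long prompts. By Theorem 3(a) and Corollary 2, training on prompts of length two does.

## 4 Sketch of Proof

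**Moving toward the true similarity.** Put $g_j=(x_{i^*}-x_j)^\top Aq\ge0$ and $S=\{j:y_j\ne y_{i^*}\}$. Then $m=1-2\sum_{j\in S}p_j$, and differentiation gives
$$-\langle\nabla L(W),A\rangle=2\,\mathbb E\Big[|\psi'(m)|\sum_{j\in S,\ l\notin S}p_jp_l\,(g_j-g_l)\Big].\tag{1}$$
The terms with $l=i^*$ are nonnegative. To bound them from below without symmetry, we give the nearest neighbor a *twin*. This is an example that the model scores almost equally, but that is farther from the query. Below, $\|u\wedge v\|$ is the area of the parallelogram spanned by $u$ and $v$.

**Lemma 1 (Twins).** *Under Assumption 1, condition on $(\mathcal T,q)$. Put $u=Wq$, $v=Aq$ and $\beta=\mathbb E[p_*\mid\mathcal T,q]$. For an absolute constant $c>0$,*
$$\mathbb E\Big[p_*\sum_jp_j^2g_j\ \Big|\ \mathcal T,q\Big]\ge\frac{c\,\beta^5}{N^3\Lambda}\cdot\frac{\|v\|+\|u\wedge v\|}{(1+\|u\|)^2}.$$

**Why large weights help.** The other terms of (1) move attention between two wrong examples. They are absent when $N=2$, and they cancel when $\psi$ is affine. For large $W$, the margin $m$ is usually close to $\pm1$, where every loss agrees with an affine one. A change of variables shows that this approximation survives differentiation along $A$. The norm of $W$ barely changes before the loss becomes small, and from then on the bad terms are negligible.

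**Why small weights fail.** For bounded $W$, the curvature of the loss matters. Let $Z(u)=\int e^{\langle u,x\rangle}d\mu(x)$ and
$$J_\mu(W)=\int\Big[\frac\lambda2\,\frac{Z(2Wq)}{Z(Wq)^2}-\frac{e^{\langle q,Wq\rangle}}{Z(Wq)}\Big]d\mu(q).$$

**Lemma 2 (Long-context limit).** *Let $A=I$, and let the inputs and the query be i.i.d. from a law $\mu$ with a density. As $N\to\infty$, the function $N(L-\psi(0))/|\psi'(0)|$ converges to $J_\mu$ in $C^1$ on bounded sets.*

The first term of $J_\mu$ rewards averaging over many labels. In our example, the band teaches the model to attend to the equator. An outlier query then gives almost no weight to its true neighbor, so its loss is smallest when it averages over the width of the band. This penalizes the use of the last coordinate, which is exactly the coordinate needed to find that neighbor. The result is a bounded region that training enters and cannot leave.

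## 5 Conclusion

On general smooth data, one attention layer learns the 1-NN rule from large random weights and can fail completely from small ones. The failure needs both a curved loss and at least three examples. Our results concern population gradients and a frozen value map. The thresholds $\sigma_0$, $r_0$ and $N_0$ are not explicit. We do not know whether a polynomial initialization scale suffices in Theorem 1.

## Appendix A. Related Works

**Nearest neighbors in context.** The closest works are Li et al. (2024), whose rate is $O(1/\log k)$, and Wu and Cao (2026). Both reduce training to two scalars by rotational symmetry. Both also learn to suppress the query token, which our positive results take as masked. Baherwani et al. (2026) observe experimentally that long contexts make attention patterns hard to learn.

**Optimization of attention.** Tarzanagh et al. (2023) exhibit locally optimal directions at infinity on finite data sets. Duranthon et al. (2025) report local minima in single-location regression. Theorem 2 gives a bounded trap for a realizable population loss and proves that zero initialization enters it. Le et al. (2026) analyze a two-parameter attention model from a large initialization. The exponent $1/3$ is not new. Liu et al. (2026a, 2026b) derive it for students aligned with the teacher, and Kühn et al. (2026) derive it in a Gaussian high-dimensional limit.

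**Ideas used here.** Testing the gradient against the target direction is the classical perceptron argument. Mei et al. (2023) use it for softmax policies. Diakonikolas et al. (2020) use a steep sigmoid to exclude bad stationary points when learning halfspaces. With the absolute loss, our objective is an in-context form of that of Goldberger et al. (2004). The special role of the affine loss recalls Long and Servedio (2010) and van Rooyen et al. (2015), although our targets carry no noise.

**Notations.** We write $\rho=1+\|W\|$, and $\sigma_i(M)$ is the $i$-th largest singular value of $M$. The symbols $c,C,P$ may change from line to line. In Sections B.1–B.3, $c$ and $C$ depend only on $\psi$, and $P$ is a polynomial in $N,d,\Lambda,\kappa,1/b$ whose coefficients depend only on $\psi$. Under Assumption 1, one-dimensional projections have density at most $2\Lambda$.

## Appendix B. Proof for Theorem 1

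Along a unit direction in $W$, each score has slope in $[-1,1]$. Hence $|m'|\le1$ and $|m''|\le2$, so $\nabla L$ is $1/\eta_0$-Lipschitz and
$$L(W-t\nabla L(W))\le L(W)-\tfrac t2\|\nabla L(W)\|^2\qquad(0\le t\le\eta).\tag{2}$$
Each step has length at most $1$, and $\sum_k\eta^2\|\nabla L(W^k)\|^2\le2\eta L(W^0)\le2$.

Averaging over the labels gives $\mathbb E_y m=p_*$ and $\mathbb E_ym^2=\|p\|^2$. By the assumptions on $\psi$ and Jensen's inequality,
$$c(1-B)^2\le L\le C(1-B).\tag{3}$$
Let $c_0=\psi(-1)/2$ and $h=\mathbb E_y[\psi(m)-c_0(1-m)]$. The function in brackets is $C^2$ and vanishes at $\pm1$, so it is $O(1-m^2)$. With $H=\mathbb Eh$ we get
$$L=c_0(1-B)+H,\qquad |h|\le C\sum_{i\ne j}p_ip_j\le C\sum_{i\ne j}e^{-|s_i-s_j|}.\tag{4}$$
Finally, define
$$\Gamma=\mathbb E\Big[p_*\sum_jp_j^2g_j\Big],\qquad D=\langle\nabla B,A\rangle=\mathbb E\Big[p_*\sum_jp_jg_j\Big]\ge\Gamma .$$

### B.1 Attention on the Nearest Neighbor

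**Proof of Lemma 1.** Let $\mu$ be the conditional law of $x_1$, let $r=\|u\|$, and set
$$a=\frac{\beta}{8N(1+r)},\qquad\delta=\frac{a(\|v\|+\|u\wedge v\|)}{3\Lambda}.$$
At most $2(1+r)$ of the slabs $\{k\le\langle u,x\rangle<k+1\}$, $k\in\mathbb Z$, meet the sphere. The part of a slab where $\langle v,x\rangle$ lies in a given interval of length $\delta$ has mass at most
$$\min\Big\{\frac{2\Lambda\delta}{\|v\|},\frac{\Lambda\delta}{\|u\wedge v\|}\Big\}\le a .$$

Call $x'$ a *twin* of $x$ if it lies in the same slab and $\langle v,x-x'\rangle\ge\delta$. Call $x$ *good* if its twins have mass at least $a$. In a slab of mass greater than $a$, choose $t$ so that the part with $\langle v,x\rangle\le t$ has mass $a$. Every point of that slab with $\langle v,x\rangle\ge t+\delta$ is good. So the bad points have mass at most $2a$ in each slab, and at most $\beta/(2N)$ in total.

Remove the second example and put
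$$Y=\mathbf 1\{\langle v,x_1\rangle>\langle v,x_j\rangle\text{ for all }j\ge3\}\ \frac{e^{s_1}}{e^{s_1}+\sum_{j\ge3}e^{s_j}}.$$
Then $\mathbf 1\{i^*=1\}p_1\le Y\le1$. Hence $\mathbb EY\ge\beta/N$ and $\mathbb E[Y\mathbf 1\{x_1\text{ good}\}]\ge\beta/(2N)$.

If $Y>0$ and $x_2$ is a twin of $x_1$, then $i^*=1$, $g_2\ge\delta$, $p_1\ge Y/(1+e)$ and $p_2\ge p_1/e$. Since $x_2$ is independent of the other inputs, exchangeability and Jensen's inequality give
$$\mathbb E\Big[p_*\sum_jp_j^2g_j\Big]\ge cN^2a\delta\,\mathbb E[Y^3\mathbf 1\{x_1\text{ good}\}]\ge cN^2a\delta\Big(\frac\beta{2N}\Big)^3 .$$
Substituting $a$ and $\delta$ proves the lemma. ∎

**Lemma 3.** *Let Assumption 1 hold and let $B(W)\ge b>0$. Then:*

*(a) $\Gamma\ge(1+\|\Delta\|)/(P\rho^2)$.*

*(b) $(1+\|\Delta\|)/(P\rho)\le1-B\le P(1+\|\Delta\|)/\rho$, and $\tau\ge-P(1+\|\Delta\|)$.*

*For every $W$ we also have:*

*(c) $|H|+|\langle\nabla L,W\rangle|\le P\rho^{-1/2}$. If $1-B$ is below a suitable inverse polynomial, then $\tau\ge\rho/P$, $\min_q\|Wq\|\ge\rho/P$ and $|\langle\nabla L,W\rangle|\le P/\rho$.*

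**Proof.** (a) With probability at least $b/2$ we have $\beta\ge b/2$. Note that $Wq\wedge Aq=\Delta q\wedge Aq$. By Lemma 7 in Appendix E, its norm is at least $\|\Delta\|/P$ outside an event of probability $b/4$. Also $\|Aq\|\ge1/\kappa$ and $1+\|Wq\|\le\rho$. Now apply Lemma 1.

(b) Along the ray $W+tA$, the function $B$ increases and $\Delta$ is fixed. By (a),
$$1-B(W)\ge\int_0^\infty D(W+tA)\,dt\ge\int_0^\infty\frac{1+\|\Delta\|}{P(\rho+t\sqrt d)^2}\,dt .$$
This is the lower bound.

For the upper bound, put $M=2\|\Delta\|$ and $g_{ij}=(x_i-x_j)^\top Aq$. The variable $g_{ij}$ has density at most $2\Lambda\kappa$, and $|s_i-s_j-\tau g_{ij}|\le M$. For $\tau\ne0$, the sum
$$\sum_{i\ne j}\mathbf 1\{g_{ij}>0\}\min\{1,e^{M-|\tau|g_{ij}}\}$$
has mean at most $2N^2\Lambda\kappa(1+M)/|\tau|$. It dominates $1-p_*$ if $\tau>0$, and it dominates $p_*$ if $\tau<0$. In the second case, $B\ge b$ gives $|\tau|\le P(1+M)$. In all cases $(1-B)|\tau|\le P(1+M)$. The claim follows from $\rho\le1+\|\Delta\|+\sqrt d\,|\tau|$.

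(c) We have $|\langle\nabla L,W\rangle|\le C\sum_{i\ne j}\mathbb E[p_ip_j|s_i-s_j|]$. Given $(\mathcal T,q)$, the difference $s_i-s_j$ has density at most $2\Lambda/\|Wq\|$. With (4), this gives
$$|H|+|\langle\nabla L,W\rangle|\le P\,\mathbb E\min\{1,\|Wq\|^{-1}\}.$$
Projecting $q$ on the top right singular vector of $W$ shows that $\mathbb E\|Wq\|^{-1/2}\le8\Lambda\,\sigma_1(W)^{-1/2}$. This proves the first claim.

For the second, (b) with $b=1/2$ gives $1+\|\Delta\|\le P(1-B)\rho$. If $1-B$ is below a suitable inverse polynomial, then $|\tau|\ge\rho/(2\sqrt d)$, and the lower bound on $\tau$ in (b) forces $\tau>0$. Moreover $\|Wq\|\ge\tau/\kappa-\|\Delta\|\ge\rho/(4\kappa\sqrt d)$. The last display finishes the proof. ∎

### B.2 A Descent Direction

**Lemma 4.** *Under Assumption 1, the inequality*
$$-\langle\nabla L(W),A\rangle\ge\frac{1+\|\Delta\|}{P\rho^2}\tag{5}$$
*holds in each of the following cases:*

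*(i) $B(W)\ge b$, and either $\psi$ is affine or $N=2$.*

*(ii) $L(W)\le\epsilon_1$, for a suitable $\epsilon_1=1/\operatorname{poly}(N,d,\Lambda,\kappa)$. In this case $B(W)\ge1/2$.*

**Proof.** For affine $\psi$, the left side is $c_0D\ge c_0\Gamma$, and Lemma 3(a) applies.

In general, each $j\ne i^*$ lies in $S$ with probability $1/2$, and then $|\psi'(m)|\ge cp_j$. So (1) gives
$$-\langle\nabla L,A\rangle\ge c\Gamma-C\Gamma',\qquad\Gamma'=\mathbb E\sum_{j\ne l;\ j,l\ne i^*}p_jp_lg_l .$$
When $N=2$ the last sum is empty. This proves (i).

In case (ii), (3) makes $1-B$ small, so all of Lemma 3 applies with $b=1/2$. Let $M=2\|\Delta\|$. The geometric mean of two bounds on $p_jp_l$ gives
$$p_jp_l\le e^{-|s_j-s_l|/2}\min\{1,e^{(M-\tau g_l)/2}\}.$$
Sum over the value $i$ of $i^*$, keeping only the constraint $g_{il}>0$. Integrating over $x_j$ contributes at most $8\Lambda/\|Wq\|\le P/\rho$. Integrating over $g_{il}$ contributes at most
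$$2\Lambda\kappa\int_0^\infty g\min\{1,e^{(M-\tau g)/2}\}\,dg\le P(1+M)^2/\rho^2 .$$
Thus $\Gamma'\le P(1+\|\Delta\|)^2/\rho^3\le P(1-B)\Gamma$. For small enough $\epsilon_1$ we obtain $C\Gamma'\le c\Gamma/2$. ∎

### B.3 Convergence of the Loss

**Lemma 5.** *Let Assumption 1 hold. Suppose that $B\ge b$ and (5) hold throughout $\{L\le L(W^0)\}$. Then gradient descent learns the rule with a constant polynomial in $N,d,\Lambda,\kappa,1/b,1/\eta$ and $\rho_0$.*

**Proof.** Here $P$ may also depend polynomially on $1/\eta$ and $\rho_0$. The iterates stay in the sublevel set by (2). So does each ray $W+tA$ that starts there, by (5). Integrate (5) along the ray for a lower bound on $L$, and use (3) and Lemma 3(b) for an upper bound:
$$\frac{1+\|\Delta\|}{P\rho}\le L\le\frac{P(1+\|\Delta\|)}\rho .\tag{6}$$
By (5) and (6), $\|\nabla L\|\ge L/(P\rho)$. Writing $L_k=L(W^k)$, we deduce from (2) that
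$$\frac1{L_{k+1}}\ge\frac1{L_k}+\frac1{P\rho_k^2}.\tag{7}$$

To control the norm, we use
$$\|W^{k+1}\|^2-\|W^k\|^2=-2\eta\langle\nabla L(W^k),W^k\rangle+\eta^2\|\nabla L(W^k)\|^2.\tag{8}$$
Suppose that $|\langle\nabla L(W^j),W^j\rangle|\le P\rho_j^{-\nu}$ for all $j\ge k_0$. Fix $k\ge k_0$ and let $T=\rho_{k_0}+k^{1/(2+\nu)}$. Sum (8) over the steps after the last index $j\le k$ with $\rho_j\le T$. This gives $\|W^k\|^2\le(T+1)^2+PkT^{-\nu}+2$, and therefore
$$\rho_k\le P\big(\rho_{k_0}+k^{1/(2+\nu)}\big).$$

Lemma 3(c) first allows $\nu=1/2$ and $k_0=0$. Then $\rho_k\le P(1+k)^{2/5}$, and (7) gives $L_k\le Pk^{-1/5}$. After polynomially many steps, (3) and Lemma 3(c) allow $\nu=1$. Hence $\rho_k\le P(1+k)^{1/3}$, and (7) now gives $L_k\le Pk^{-1/3}$.

The left inequality in (6) then yields $L_k\ge k^{-1/3}/P$, $\|\Delta_k\|\le P$ and $\rho_k\ge k^{1/3}/P$. Since $\tau_k\ge-P$ by Lemma 3(b), it follows that $\tau_k\ge k^{1/3}/P-P$. ∎

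### B.4 Every Loss Is Nearly Affine at Large Norm

In this section, constants may depend on the distribution and on all fixed parameters, but not on $W$ or $\sigma$.

**Lemma 6.** *Let Assumptions 1 and 2 hold. For every $b>0$ there are $c,R>0$ such that $-\langle\nabla L(W),A\rangle\ge c/\rho$ whenever $b\le B(W)\le1-b$ and $\rho\ge R$.*

**Proof.** By (4), $-\langle\nabla L,A\rangle=c_0D-\langle\nabla H,A\rangle$. Lemma 3(a,b) gives $D\ge c/\rho$. It suffices to prove that
$$|\langle\nabla H,A\rangle|\le C\,\mathbb E(1+\|Wq\|)^{-2}=o(D)\qquad\text{as }\rho\to\infty.\tag{9}$$

*The inequality.* Condition on $(\mathcal T,q)$, and put $u=Wq$, $v=Aq$ and $r=\|u\|$. The conditional derivative is always bounded by a constant, so assume $r\ge1$. On a plane containing $u$ and $v$, define
$$T_tx=x+t\langle v,x\rangle u/r^2 .$$
Then $\langle u,T_tx\rangle=\langle u+tv,x\rangle$ and $\langle v,T_tx\rangle=(1+t\langle u,v\rangle/r^2)\langle v,x\rangle$. For small $t$, applying $T_t$ to all inputs leaves $i^*$ unchanged. So it has the same effect on $h$ as replacing $u$ by $u+tv$.

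Let $w$ be the conditional density of $x_1$ on the sphere. Its projection on the plane has density
$$f(z)=\tfrac{d-2}{2\pi}(1-\|z\|^2)^{(d-4)/2}\ \mathbb E_{\omega}\,w\big(z,\sqrt{1-\|z\|^2}\,\omega\big),\qquad\|z\|<1,$$
where $\omega$ is uniform on $\mathbb S^{d-3}$. This function is bounded, and its gradient inside the disk is $O((1-\|z\|^2)^{-1/2})$. It therefore has bounded variation on $\mathbb R^2$, uniformly in the plane and in $(\mathcal T,q)$. Since $\|T_t-I\|_{\rm op}\le|t|/r$, its image $f_t$ under $T_t$ satisfies $\|f_t-f\|_{L^1}\le C|t|/r$.

Replace $f$ by $f_t$ one input at a time. Fix any value of the input being replaced. Each pair in (4) involves at least one other input, whose score has density at most $C/r$. So the mean of $|h|$ over the other inputs is at most $C/r$. The total change in $\mathbb Eh$ is thus at most $C|t|/r^2$. This proves the inequality in (9).

*The comparison with $D$.* By compactness, it suffices to consider sequences with $\rho\to\infty$ and $W/\|W\|\to U$.

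If $U$ has rank at least two, the planar density bound gives
$$\mathbb E(1+\|Wq\|)^{-2}\le\mathbb E\|Wq\|^{-3/2}\le C\sigma_2(W)^{-3/2}=O(\rho^{-3/2})=o(D).$$

Otherwise $U=a_1a_2^\top$ for unit vectors $a_1,a_2$. The one-dimensional density bound gives $\mathbb E(1+\|Wq\|)^{-2}\le C/\rho$, so we must show that $\rho D\to\infty$. Choose a unit vector $q_0\perp a_2$ such that $Aq_0$ is not parallel to $a_1$. For each sign, choose a unit vector $z_\pm$ that has positive inner product with both $\pm a_1$ and $Aq_0$.

The event that $x_1$ is near $z_\pm$ and all other inputs are near $-z_\pm$ has conditional probability bounded below. Hence $\liminf\beta\ge c$ for every task and every $q$ near $q_0$ with $\langle a_2,q\rangle\ne0$. Lemma 1 and Fatou's lemma now give
$$\liminf\rho D\ge c\,\mathbb E\Big[\mathbf 1\{q\text{ near }q_0\}\frac{\|a_1\wedge Aq\|}{|\langle a_2,q\rangle|}\Big]=\infty,$$
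because the density of $q$ is bounded below. ∎

**Proof of Theorem 1.** As $\sigma\to\infty$, $B(\sigma V)$ tends to the probability that $V$ and $A$ select the same example. This probability is positive. Indeed, $V\notin\{-tA:t\ge0\}$ implies that, on an open set of queries, $Vq$ is not a nonpositive multiple of $Aq$. For such a query, some unit vector $z$ has positive inner product with both. With positive probability, $x_1$ is near $z$ and the other inputs are near $-z$.

So there is $b>0$ with $B(\sigma V)\ge2b$ for all large $\sigma$. By (3), we may shrink $b$ so that $L>\epsilon_1$ implies $B\le1-b$.

Let $K$ be the first time at which $L(W^K)\le\epsilon_1$ or $\rho_K\notin[\rho_0/2,2\rho_0]$. For $k<K$ and large $\sigma$, monotonicity of the loss, (4) and Lemma 3(c) give
$$B(W^k)\ge B(W^0)-C\rho_0^{-1/2}\ge b .$$
Lemma 6 then gives $\|\nabla L(W^k)\|\ge c/\rho_0$, and (2) yields $K\le C\rho_0^2$. By (8) and Lemma 3(c),
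$$\big|\|W^K\|^2-\|W^0\|^2\big|\le CK\rho_0^{-1/2}+2=O(\rho_0^{3/2}).$$
For large $\sigma$, this shows that $\rho_K\in[\rho_0/2,2\rho_0]$. Hence $L(W^K)\le\epsilon_1$. Apply Lemmas 4(ii) and 5 from $W^K$, and enlarge the constant to cover the first $K$ steps. ∎

## Appendix C. Proof for Theorem 2

We first pass to the limit $N\to\infty$. We then construct a barrier in the full parameter space and show that the gradient flow from zero ends up inside it. Finally we return to finite $N$. Constants may depend on $d$ and $\psi$.

### C.1 The Long-Context Limit

**Proof of Lemma 2.** For $W$ in a bounded set, each $p_j$ and its gradient are $O(1/N)$. By independence of the labels, $m$ and $\nabla m$ are $O(N^{-1/2})$ in $L^4$. Taylor expansion of $\psi$ and $\psi'$ at zero gives
$$L=\psi(0)+\psi'(0)\,\mathbb Ep_*+\tfrac12\psi''(0)\,\mathbb E\|p\|^2+o(1/N)$$
in $C^1$. Put $u=Wq$. Almost surely $x_{i^*}\to q$, so the law of large numbers gives
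$$Np_*\to e^{\langle u,q\rangle}/Z(u),\qquad N\|p\|^2\to Z(2u)/Z(u)^2 .$$
These variables and their first two derivatives in $W$ are uniformly bounded. Their means therefore converge in $C^1$. ∎

### C.2 The Distribution

Put $n=d-2$ and $\ell=\lambda2^{-d/2}\in(0,1)$. In this appendix $h\in[-\frac12,\frac12]$ denotes a height, and $\bar h=\sqrt{1-h^2}$.

For $\epsilon\in(0,\frac12]$ and $\delta>0$, let $\mu_{\epsilon,\delta}$ be the law of $(\bar h\omega,h)$. Here $\omega$ is uniform on $\mathbb S^{n}$, and $h$ is independent of $\omega$ with the following law.

- **Band.** With probability $1-\epsilon$, $h=\delta\xi$, where $\xi$ is standard normal conditioned on $|\delta\xi|\le\frac12$.
- **Outliers.** With probability $\epsilon$, $h=\pm\frac12$, with a uniform sign.

We will smooth this law at the end. Define
$$G(\alpha,\gamma)=\mathbb E_{\xi\sim\mathcal N(0,1)}e^{-\alpha\xi^2/2+\gamma\xi}=\frac{e^{\gamma^2/(2+2\alpha)}}{\sqrt{1+\alpha}},$$
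$$\chi(\alpha,\gamma)=\frac{G(2\alpha,2\gamma)}{G(\alpha,\gamma)^2}=\frac{1+\alpha}{\sqrt{1+2\alpha}}\exp\frac{\gamma^2}{(1+\alpha)(1+2\alpha)} .$$
Let $\Phi(\alpha)=\alpha^{n/2}(\ell\chi(\alpha,0)-1)$. Then
$$F(\alpha):=\alpha^{1-n/2}\Phi'(\alpha)=\frac n2\big(\ell\chi(\alpha,0)-1\big)+\frac{\ell\alpha^2}{(1+2\alpha)^{3/2}} .$$
We have $F(0)<0$, $F'>0$ on $(0,\infty)$, and $F\to\infty$. So $F$ has a unique zero $\alpha_*>0$, which is the unique minimizer of $\Phi$.

Let $z(R)=\mathbb Ee^{R\omega_1}$, which satisfies $z(R)\sim c_nR^{-n/2}e^R$. For $u=(u',u_d)$ with $R=\|u'\|>0$, define $\mathcal Z$ by
$$Z(u)=(1-\epsilon)c_nR^{-n/2}e^R\,\mathcal Z(R,u_d).$$
With $u=Wq$, the rescaled objective $K=(1-\epsilon)c_nJ_{\mu_{\epsilon,\delta}}$ is
$$K(W)=\mathbb E_q\Big[R^{n/2}\Big(\ell\,\frac{\mathcal Z(2R,2u_d)}{\mathcal Z(R,u_d)^2}-\frac{e^{\langle u,q\rangle-R}}{\mathcal Z(R,u_d)}\Big)\Big].\tag{10}$$
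Lemma 8 in Appendix E shows that $\mathcal Z(R,u_d)$ is close to $G(\delta^2R,\delta u_d)$, and gives the corresponding estimates for its derivatives.

### C.3 The Barrier

Use the linear coordinates $\theta=(\alpha,M,v,w)$ and $\gamma$ defined by
$$W=\begin{pmatrix}\delta^{-2}\alpha I+\delta^{-1}M&\delta^{-2}v\\ \delta^{-1}w^\top&\delta^{-1}\gamma\end{pmatrix},\qquad\operatorname{tr}M=0 .$$
Let $\theta_*=(\alpha_*,0,0,0)$ and $\mathcal K=\{\|\theta-\theta_*\|\le t,\ |\gamma|\le1\}$, where $t\le\alpha_*/2$ will be chosen below. On $\mathcal K$, every query has $R\asymp\delta^{-2}$ and $u_d=O(1/\delta)$. We compute the limit of $\delta^nK$ as $\delta\to0$.

For a band query, $\delta^2R\to\alpha$ and $\delta u_d\to\langle w,\omega\rangle$. Let $\Pi$ be the projection onto $\omega^\perp$. Then
$$\langle u,q\rangle-R=(\bar h-1)\langle u',\omega\rangle+u_dh-\frac{\|\Pi u'\|^2}{R+\langle u',\omega\rangle}\ \longrightarrow\ -\frac{\alpha\xi^2}2+\langle w,\omega\rangle\xi-\frac{\|\Pi(M\omega+\xi v)\|^2}{2\alpha}.$$
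The left side is at most $|u_dh|\le C|\xi|$, which provides domination.

For an outlier query, $\delta^2R\to\tilde\alpha:=\|\alpha\bar h\omega+hv\|$ and $\delta u_d\to\bar h\langle w,\omega\rangle+\gamma h$. Moreover $\langle u,q\rangle-R\le-(1-\bar h)R+|u_d|/2\to-\infty$.

These limits also hold along convergent sequences of parameters. By (10) and Lemma 8, uniformly on $\mathcal K$,
$$\delta^nK\to\Psi:=(1-\epsilon)\Phi_0(\theta)+\epsilon\,\Phi_1(\theta,\gamma),$$
where
$$\Phi_0=\alpha^{n/2}\,\mathbb E\Big[\ell\chi(\alpha,\langle w,\omega\rangle)-\frac{e^{-\alpha\xi^2/2+\langle w,\omega\rangle\xi}}{G(\alpha,\langle w,\omega\rangle)}\,e^{-\|\Pi(M\omega+\xi v)\|^2/(2\alpha)}\Big],$$
$$\Phi_1=\ell\,\mathbb E_{\omega,\,h=\pm1/2}\big[\tilde\alpha^{n/2}\chi(\tilde\alpha,\bar h\langle w,\omega\rangle+\gamma h)\big].$$

The fraction in $\Phi_0$ has mean one over $\xi$, so $\Phi_0(\theta)\ge\Phi(\alpha)$. Equality requires $w=0$ and $\Pi(M\omega+\xi v)=0$ almost surely. The latter forces $v=0$ and $M$ to be scalar, hence $M=0$. Thus $\theta_*$ is the unique minimizer of $\Phi_0$.

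The function $\chi$ increases strictly with the absolute value of its second argument. So we can fix $t$ and $c_1>0$ such that
$$\Phi_1(\theta,\pm1)\ge\Phi_1(\theta_*,0)+c_1\qquad\text{whenever }\|\theta-\theta_*\|\le t.$$
On the rest of $\partial\mathcal K$, the function $\Phi_0$ exceeds its minimum by a constant. For all small $\epsilon$ we conclude that
$$\min_{\partial\mathcal K}\Psi\ge\Psi(\theta_*,0)+c_1\epsilon.\tag{11}$$

### C.4 The Gradient Flow Enters the Barrier

The objective $K$ is invariant under conjugation by $O(d-1)\times\{\pm1\}$. Its gradient flow from zero therefore has the form $W=\operatorname{diag}(aI_{d-1},b)$, with
$$(d-1)\dot a=-\partial_aK,\qquad\dot b=-\partial_bK .$$
Put $\alpha_1=\alpha_*-\epsilon^{2/3}$. For $\gamma_0\in(0,1)$, let
$$\mathcal R=\big\{0\le a\le\alpha_1\delta^{-2},\ \ |b|\le\min(1+a/10,\ \gamma_0/\delta)\big\}.$$
We choose $\gamma_0$ small, then $\epsilon$ small, then $\delta$ small. The constants $C$ and $a_0$ below depend on none of them. We claim that the flow leaves $\mathcal R$ through the side $a=\alpha_1\delta^{-2}$.

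**Large $a$.** A query at height $h$ has $R=a\bar h$ and $u_d=bh$. On $\mathcal R$, we have $|u_d|\le R/8$ once $a\ge9$. Also
$$E:=\langle u,q\rangle-R=-a\bar h(1-\bar h)+bh^2\le(1-a/3)h^2 .$$
Thus $e^E$ and $|a\partial_aE|e^E$ are bounded. Differentiating (10) and applying Lemma 8 gives three estimates on $\mathcal R$, for $a\ge a_0$ and small $\delta$.

*(i) We have $a^{1-n/2}\partial_aK=F(\delta^2a)+O(\epsilon)+o(1)$, where $o(1)\to0$ uniformly as $a\to\infty$ and $\delta\to0$.*

The normalized integrand is bounded, so outliers contribute $O(\epsilon)$. Along any sequence with $\delta^2a\to\alpha$, a band query has $\delta u_d\to0$, and both $E$ and $a\partial_aE$ tend to $-\alpha\xi^2/2$. Its integrand tends to
$$\Big(\frac n2+\alpha\partial_\alpha\Big)\Big(\ell\chi(\alpha,0)-\frac{e^{-\alpha\xi^2/2}}{G(\alpha,0)}\Big),$$
whose mean is $F(\alpha)$.

*(ii) We have $|\partial_bK|\le Ca^{n/2}(\delta+\epsilon e^{-a/20})$.*

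The terms in which $\partial_b$ falls on $\mathcal Z$ obey this bound by Lemma 8. The remaining term is at most $Ca^{n/2}\,\mathbb E[h^2e^E]\le Ca^{n/2}(\delta^2+\epsilon e^{-a/12})$.

*(iii) For fixed $\epsilon,\gamma_0$ and small $\delta$, we have $b\,\partial_bK>0$ wherever $|b|=\gamma_0/\delta$.*

There $a\ge10(\gamma_0/\delta-1)$, so the exponential errors are $o(\delta^2)$. Band queries contribute $O(a^{n/2}\delta^2)$, since $\partial_b=h\,\partial_{u_d}$ on $\mathcal Z$. Outliers contribute
$$\epsilon\,\delta\,a^{n/2}\Big(\ell\,\mathbb E_{h=\pm1/2}\big[\bar h^{n/2}h\,\partial_\gamma\chi(\delta^2a\bar h,\ \delta bh)\big]+o(1)\Big).$$
The expectation has the sign of $b$ and is bounded away from zero. This proves (iii).

Fix $a_0$ so large that, for small $\delta$, the $o(1)$ term in (i) is at most $|F(\alpha_*/2)|/4$. Then $\partial_aK\le-a^{n/2-1}/C$ for $a_0\le a\le\alpha_*\delta^{-2}/2$. For larger $a$ in $\mathcal R$, we have $F(\delta^2a)\le-\epsilon^{2/3}/C$. This dominates both errors in (i), so again $\partial_aK<0$.

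On the slanted sides $|b|=1+a/10$ we have $\delta a\le10\gamma_0$. For $a\ge a_0$, estimate (ii) therefore gives
$$|\dot b|/\dot a\le C(\delta a+\epsilon ae^{-a/20})\le C(\gamma_0+\epsilon)<1/10 .$$

**Bounded $a$.** As $\epsilon,\delta\to0$, the law $\mu_{\epsilon,\delta}$ converges weakly to the uniform law on the equator. On $\mathcal R\cap\{a\le a_0\}$, the function $J_{\mu_{\epsilon,\delta}}$ thus converges in $C^1$ to
$$J_0(a)=\frac\lambda2\frac{z(2a)}{z(a)^2}-\frac{e^a}{z(a)} .$$
We check that $J_0'<0$. Let $\varrho=z'/z\in[0,1)$, which is increasing. Then
$$J_0'(a)=\frac{e^a(1-\varrho(a))}{z(a)}\Big[\lambda\,\frac{z(2a)}{e^az(a)}\cdot\frac{\varrho(2a)-\varrho(a)}{1-\varrho(a)}-1\Big].$$
The equation $z''+(n/R)z'=z$ gives $0\le\varrho'=1-\varrho^2-n\varrho/R$. Hence $R(1-\varrho)\ge n\varrho/2$. Put $y=\varrho(2a)$. The first fraction in the bracket is at most $e^{-a(1-y)}\le e^{-ny/4}$, and the second is at most $y$. Since $n\ge2\lambda$, we have $\lambda ye^{-ny/4}\le4\lambda/(en)<1$. So $J_0'<0$.

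Because $J_0$ does not depend on $b$, small $\epsilon$ and $\delta$ give $\dot a>0$ and $|\dot b|/\dot a<1/10$ for $a\le a_0$.

**Arrival.** We have shown that $\dot a>0$ on the compact set $\mathcal R$, and that the flow points inward along its upper and lower sides. It therefore reaches $a=\alpha_1\delta^{-2}$ in finite time. At that point $\theta=\theta_1:=(\alpha_1,0,0,0)$ and $|\gamma|\le\gamma_0$. Since $\Phi'(\alpha_*)=0$,
$$\Psi(\theta_1,\gamma)-\Psi(\theta_*,0)\le C\epsilon^{4/3}+\epsilon\,|\Phi_1(\theta_1,\gamma)-\Phi_1(\theta_*,0)|\le c_1\epsilon/2$$
for small $\gamma_0$ and $\epsilon$. Comparing with (11) and taking $\delta$ small proves the following statement.

> $(\ast)$ In finite time, the gradient flow of $J_{\mu_{\epsilon,\delta}}$ from zero reaches an interior point of $\mathcal K$ at which $J_{\mu_{\epsilon,\delta}}$ is strictly below its minimum on $\partial\mathcal K$.

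### C.5 Smoothing and Finite Contexts

Fix $\epsilon$ and $\delta$. By Grönwall's inequality, $(\ast)$ survives three small changes: a $C^1$ perturbation of the objective on a large ball, a change of the starting point, and Euler discretization with a small step.

Let $\mu$ be $\mu_{\epsilon,\delta}$ smoothed by the spherical heat kernel for a short time. It has a smooth positive density and the same symmetries. It is weakly close to $\mu_{\epsilon,\delta}$, so $J_\mu$ is $C^1$-close to $J_{\mu_{\epsilon,\delta}}$ on the ball.

Gradient descent on $L$ with step $\eta$ is gradient descent on $N(L-\psi(0))/|\psi'(0)|$ with step $\eta|\psi'(0)|/N$. By Lemma 2, if $N\ge N_0$ and $\|W^0\|\le r_0$, the iterates stay in the ball until they reach a point of $\mathcal K$ with $L<\min_{\partial\mathcal K}L$. By (2), no later segment between consecutive iterates can meet $\partial\mathcal K$.

Hence $\sup_k\|W^k\|\le C$, independently of $N$. Every attention weight then lies in $[e^{-2C}/N,e^{2C}/N]$, which bounds $B$. Given the inputs, $m$ is $p_*$ plus a sum of $N-1$ independent signs with such weights. The Berry–Esseen theorem gives $\mathbb P(m\ge0)\le\frac12+O(N^{-1/2})$.

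### C.6 The Full Model of Li et al.

That model has tokens $(x_j,y_j,0)$ and $(q,0,1)$, and a matrix with blocks $W_{ij}$ for $i,j\in[3]$. Its initialization is zero except for $W_{33}\le0$.

The second block column does not affect the output. Negating all labels, or all inputs together with the query, preserves our distribution. These symmetries keep $W_{13},W_{21},W_{23},W_{31}$ at zero. The symmetry of $\mu$ keeps $W_{11}=\operatorname{diag}(aI,b)$.

The only change from our model is thus an attention weight $p_0$ on the query token, whose score is $q^\top W_{11}q+W_{33}$. With $p_j$ as before, the squared loss is
$$\tfrac12-\mathbb E[(1-p_0)p_*]+\tfrac12\mathbb E[(1-p_0)^2\|p\|^2].$$
The scores are $\sqrt2$-Lipschitz in $(W_{11},W_{33})$, so (2) holds for $\eta\le\eta_0/2$.

For bounded $W_{11}$ and $W_{33}\le1$, this loss differs from $L(W_{11})$ by $O(N^{-2})$ in $C^1$. Its derivative in $W_{33}$ is
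$$\mathbb E\big[p_0(1-p_0)\big(p_*-(1-p_0)\|p\|^2\big)\big]=e^{W_{33}}N^{-2}(\mathcal I+o(1)),$$
where, with $u=W_{11}q$,
$$\mathcal I=\mathbb E_q\Big[\frac{e^{2\langle u,q\rangle}}{Z(u)^2}-\frac{e^{\langle u,q\rangle}Z(2u)}{Z(u)^3}\Big].$$
On the matrices $\operatorname{diag}(aI,b)$ in $\mathcal K$, the computation of Section C.3 gives, uniformly,
$$(1-\epsilon)c_n^2\,\delta^{2n}\,\mathcal I\to\alpha^n\chi(\alpha,0)(1-2^{-n/2})>0 .$$
So we may choose $\delta$ and the smoothing so that $\mathcal I>0$ on these matrices.

The entry phase lasts $O(N/\eta)$ steps, during which $W_{33}$ changes by $O(1/N)$. Inside $\mathcal K$, the entry $W_{33}$ decreases. Thus $W_{33}\le1$ at all times. The barrier has height of order $1/N$ and the perturbation is $O(N^{-2})$, so the argument of Section C.5 applies. The factor $1-p_0$ does not change the sign of the output. ∎

## Appendix D. Proof for Theorem 3 and the Corollaries

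### D.1 Proof for Theorem 3(a)

We have $B(W^0)\ge e^{-2\|W^0\|_{\rm op}}/N$. If $\psi$ is affine, then $L=c_0(1-B)$. If $N=2$, then $L=\frac12\mathbb E\psi(2p_*-1)$, and convexity gives $c_0B\le c_0-L\le|\psi'(-1)|B$. In both cases, $B\ge cB(W^0)$ throughout $\{L\le L(W^0)\}$. Lemmas 4(i) and 5 complete the proof. ∎

### D.2 Proof for Theorem 3(b)

Let $\psi_e(m)=\frac12(\psi(m)+\psi(-m))$ and $Q(s)=\psi_e(\tanh(s/2))$. The function $Q$ is even and nondecreasing in $|s|$. Since $\psi$ is convex and not affine, $\psi_e(1)>\psi_e(0)$. So there is $s_0>0$ with $Q(s_0)>Q(0)$.

Let $f(s)$ be the loss when the nearest neighbor has score $s$ and all other examples have score $0$. This function is strictly decreasing.

For each $k\in[d]$ we define tasks with query $q=e_k$. They involve only the column $u=We_k$. Choose an orthonormal basis $v,w_2,\dots,w_d$ with $\langle v,q\rangle=\frac12$, and let $\zeta,\delta>0$ be small.

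- **One task of weight $\zeta$.** Put $x^\pm=\pm\delta v+\sqrt{1-\delta^2}\,w_2$. Each input is $x^+$ with probability $\zeta$ and $x^-$ otherwise. The point $x^+$ is strictly nearer to $q$.
- **$d$ tasks of weight $1$.** In task $i$, each input is $x_i^+$ or $x_i^-$ with probability $\zeta$ each, and is $q$ otherwise. For $i\ge2$ we take $x_i^\pm=\frac45v\pm\frac35w_i$. We also take $x_1^+=v$ and $x_1^-=(1-\delta^3)v+\sqrt{2\delta^3-\delta^6}\,w_2$.

Tasks are drawn in proportion to their weights. Replace each atom, for inputs and queries, by a heat kernel of small width. The resulting distribution satisfies Assumptions 1 and 2.

Let $\mathcal K$ be the set of matrices in which every column satisfies
$$\delta^{-1}\le\langle u,v\rangle\le s_0\delta^{-3},\qquad|\langle u,w_i\rangle|\le s_0\quad(i\ge2).$$
Below, $o(1)$ is uniform on $\mathcal K$. It refers to letting the width tend to zero first, and then $\delta$. Inputs drawn from one atom have equal limiting scores. So it does not matter for the limiting loss which of them is the nearest neighbor.

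The first task has loss $\text{const}+N\zeta f(2\delta\langle u,v\rangle)+O(\zeta^2)+o(1)$.

In the other tasks, $\langle u,x_i^\pm-q\rangle\to\infty$ on $\mathcal K$. Prompts with three or more rare inputs have probability $O(\zeta^3)$. Since $N\ge3$, every other prompt contains a copy of $q$, which is the nearest neighbor. If both $x_i^+$ and $x_i^-$ occur, they take all but $o(1)$ of the attention. Their labels are independent of the target, so the loss is
$$\tfrac12\psi_e(1)+\tfrac12Q(\langle u,x_i^+-x_i^-\rangle)+o(1).$$
The remaining prompts have constant loss up to $o(1)$. Summing over the tasks gives
$$d(d+\zeta)L=\text{const}+\zeta^2\sum_{\text{columns}}\Big[Nf(2\delta\langle u,v\rangle)+\binom N2\Big(Q(\delta^3\langle u,v\rangle)+\sum_{i\ge2}Q\big(\tfrac65\langle u,w_i\rangle\big)\Big)\Big]+O(\zeta^3)+o(1).$$

Consider the interior point at which every column is $\delta^{-2}v$. There each term of the sum is within $o(1)$ of its infimum. At any boundary point, some term exceeds its infimum by at least
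$$\min\{f(2)-f(\infty),\ Q(s_0)-Q(0)\}>0.$$
Choose $\zeta$, then $\delta$, then the width small. The open set $\{W\in\operatorname{int}\mathcal K:L(W)<\min_{\partial\mathcal K}L\}$ is then nonempty. By (2), gradient descent never leaves it.

With probability $1-O(\zeta)$, all inputs of a prompt come from one atom. Hence $B\le1/N+O(\zeta)+o(1)\le1/N+\epsilon$ on $\mathcal K$. ∎

### D.3 Proof for Corollaries 1 and 2

Write $W^0=\sigma V$ with $V$ standard Gaussian. Almost surely $V$ is not a multiple of $A$. Theorems 1 and 2 and dominated convergence give Corollary 1.

For Corollary 2, each $j$ with $y_j\ne y_{i^*}$ has $g_j\in[\gamma,2]$. So
$$s_{i^*}-s_j\ge\tau_kg_j-2\|\Delta_k\|\ge\gamma k^{1/3}/P-4P.$$
The claim follows from $|\hat y_{W^k}-y_{i^*}|\le2\sum_{j:\,y_j\ne y_{i^*}}e^{s_j-s_{i^*}}$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 7.** *Let Assumption 1 hold, let $\|\Delta\|=1$ with $\langle\Delta,A\rangle=0$, and let $t\in(0,1]$. Then*
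$$\mathbb P\big(\|\Delta q\wedge Aq\|\le t/\kappa\big)\le62\Lambda\kappa\sqrt{dt}.$$

**Proof.** On this event, $\|(\Delta-\nu A)q\|\le t$ for some $|\nu|\le\kappa$. Put $M_\nu=\Delta-\nu A$. Rounding $\nu$ gives $\|M_\nu q\|\le2t$ for one of the at most $3\kappa/t$ points $\nu\in t\mathbb Z\cap[-\kappa,\kappa]$. By orthogonality, $\sigma_1(M_\nu)\ge1/\sqrt d$.

If $\sigma_2(M_\nu)>\sqrt t$, the planar density bound gives $\mathbb P(\|M_\nu q\|\le2t)\le4\pi\Lambda\sqrt d\,t^{3/2}$.

Weyl's inequality gives
$$|\nu-\nu'|/\kappa\le\sigma_3(M_\nu-M_{\nu'})\le\sigma_2(M_\nu)+\sigma_2(M_{\nu'}).$$
So at most $3\kappa/\sqrt t$ grid points have $\sigma_2(M_\nu)\le\sqrt t$. For each of them, the one-dimensional density bound gives probability at most $8\Lambda\sqrt d\,t$. The total is at most $(12\pi+24)\Lambda\kappa\sqrt{dt}$. ∎

**Lemma 8.** *In the setting of Section C.2, suppose that $\delta\to0$, $R\to\infty$, $\delta^2R\to\alpha\in[0,\infty)$, $\delta u_d\to\gamma\in\mathbb R$ and $|u_d|\le R/8$. Then, uniformly in $\epsilon\le\frac12$,*
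$$\mathcal Z\to G(\alpha,\gamma),\qquad R\,\partial_R\mathcal Z\to\alpha\,\partial_\alpha G(\alpha,\gamma),\qquad\partial_{u_d}\mathcal Z=\delta\big(\partial_\gamma G(\alpha,\gamma)+o(1)\big)+O(\epsilon e^{-R/15}).$$
*If $\delta^2R$ and $\delta u_d$ are merely bounded and $|u_d|\le R/8$, then for large $R$ and small $\delta$ the quantities $\mathcal Z^{\pm1}$ and $R\,\partial_R\mathcal Z$ are bounded, and $\partial_{u_d}\mathcal Z=O(\delta+\epsilon e^{-R/15})$.*

**Proof.** Write $z(R)=c_nR^{-n/2}e^R\tilde z(R)$. The density of $\omega_1$ is proportional to $(1-\omega_1^2)^{n/2-1}$. Substituting $t=R(1-\omega_1)$ shows that $\tilde z(R)$ is proportional to
$$\int_0^{2R}e^{-t}t^{n/2-1}\Big(1-\frac t{2R}\Big)^{n/2-1}dt .$$
Hence $\tilde z\to1$ and $R\tilde z'\to0$. By definition,
$$\mathcal Z(R,u_d)=\frac1{1-\epsilon}\,\mathbb E_h\big[\bar h^{-n/2}\,\tilde z(R\bar h)\,e^{-R(1-\bar h)+u_dh}\big].$$

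On the band, the exponent tends to $-\alpha\xi^2/2+\gamma\xi$ and is at most $C|\xi|$. The operator $R\,\partial_R$ brings down the factor $-R(1-\bar h)+o(1)$. This factor tends to $-\alpha\xi^2/2$ and is bounded by $C(1+\xi^2)$. The operator $\partial_{u_d}$ brings down $\delta\xi$. Dominated convergence gives the three main terms.

On the outliers, the exponent is at most $-R(1-\sqrt3/2)+R/16\le-R/15$. This gives the error terms. The last statement follows by passing to convergent subsequences. ∎
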